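\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{construction}{Construction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hm}{\tilde H_{\infty}}
\newcommand{\Hf}{\tilde H^{\mathsf{fuzz}}_{\nu,\infty}}
\newcommand{\SK}{S(X;Y\|Z)}

\title{Two Thresholds for Secret Key Agreement\\ from Fuzzy Min-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice holds an $n$-bit sample $X$, Bob's sample $Y$ determines a list of likely values of $X$, and Eve holds $Z$. Suppose that, given $Z$, the min-entropy of $X$ is $m$ and its fuzzy min-entropy is $k\le m$. A one-way protocol of Panja, Jiang and Safavi-Naini has key length about $m+k-n$. We ask whether the loss of $n$ bits is inherent, and what the two entropies guarantee when $m+k<n$. We consider the worst case over known finite sources, with no bound on the lengths of $Y$ and $Z$, in which the list misses $X$ with probability at most $1/n$. For $m+k\ge n$ the worst-case secret-key capacity is $m+k-n\pm O(\log n)$, even with unlimited interaction against a passive adversary, and one message attains essentially this length against an active adversary. For $m+k<n$ and $m+2k\ge n+21$ it is positive but exponentially small in $n-m-k$, up to polynomial factors. For $m+2k\le n-2\log n-10$ it is exactly zero. When $m=k$, the thresholds are the entropy rates $1/2$ and $1/3$.
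\end{abstract}

\section{Introduction}

In secret key agreement (SKA) in the source model \cite{Maurer93,AC93}, Alice, Bob and Eve observe random variables $X$, $Y$ and $Z$ with a public distribution $P_{XYZ}$. Alice and Bob talk over a public channel, and want to end with a common string that is hidden from Eve. The best number of key bits per independent sample, with any number of messages, is the {\em secret-key capacity} $\SK$. No formula for it is known in general, so key lengths are usually guaranteed through entropies of the source.

{\em Entropies.} Let $X$ have $n$ bits, and let $\R(Y)$ be Bob's list of likely values of $X$. The source has conditional min-entropy $m$ if Eve's best chance of guessing $X$ is $2^{-m}$. It has conditional {\em fuzzy min-entropy} $k$ if her best chance of naming some member of $\R(Y)$ is $2^{-k}$. Fuzzy min-entropy was introduced for metric spaces by Fuller, Reyzin and Smith \cite{FRS20}. The version for a general $P_{XYZ}$ is due to Panja, Jiang and Safavi-Naini \cite{PJS23}.

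{\em Constructions.} In the one-way SKA (OW-SKA) of \cite{PJS23}, a single hash value of $t\le n/2$ bits is used both for reconciliation and as an authentication tag. The robustness theorem there asks for $t\gtrsim n-k$, and the key has about $m-t$ bits. The resulting key length is
\begin{equation}\label{eq:pjs}
\ell\approx m+k-n,\qquad\text{for } k>n/2 .
\end{equation}
The term $-n$ comes from counting roots of a particular polynomial, and one may expect a better protocol to remove it. When $X=Y$ this is the case: the corresponding length $2m-n$ \cite{DKKRS12} becomes almost $m$ once interaction is allowed \cite{RW03,DW09}. When Eve has no side information, fuzzy min-entropy suffices at any entropy rate \cite{FRS20}. We therefore ask: {\em how much key do $n$, $m$ and $k$ guarantee, if every protocol is allowed?}

\subsection*{Our Work}
Let $s(n,m,k)$ be the infimum of $\SK$ over finite sources in which $X$ has $n$ bits, the two entropies are at least $m$ and $k$, and the list misses $X$ with probability at most $\epsilon=1/n$. The lengths of $Y$ and $Z$ are not restricted. For integers $1\le k\le m\le n$ with $n\ge10$ we prove the following; the theorems treat general $\epsilon$.

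\smallskip\noindent
1) If $m+k\ge n$, then $s(n,m,k)=m+k-n\pm O(\log n)$ (inequality \eqref{eq:easy} and Theorem~\ref{thm:upper}). So \eqref{eq:pjs} is optimal in the worst case, even with unlimited interaction, many samples and a passive adversary. One sample and one message achieve it against an active adversary, up to the usual security losses and without the condition $k>n/2$ (Theorem~\ref{thm:robust}).

\smallskip\noindent
2) If $D=n-m-k>0$ and $m+2k\ge n+21$, then
\[
2^{-2D-41}/n^2\ \le\ s(n,m,k)\ \le\ n^2\,2^{10-D}
\]
(Theorems~\ref{thm:positive} and~\ref{thm:upper}). Every source in this range yields a key, but the rate can be exponentially small.

\smallskip\noindent
3) If $m+2k\le n-2\log n-10$, then some source has capacity exactly zero (Theorem~\ref{thm:zero}). For constant $\epsilon$ this second threshold is located to within a constant number of bits.

\smallskip
In the sources behind the upper bounds, $Y$ and $Z$ are exponentially longer than $X$. At the level of entropy rates, the upper bounds also hold for long i.i.d.\ blocks from a fixed source, where all three lengths are proportional (Corollary~\ref{cor:iid}). In case 2) we determine the exponent only within a factor of two.

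\subsection{Related work}
Fuller et al.\ \cite{FRS20} showed that no single fuzzy extractor works for all distributions of high fuzzy min-entropy. That result, like the barrier at entropy rate $1/2$ in \cite{DW09}, concerns protocols with one message. Our upper bounds hold for a known distribution and any number of messages.

Our upper bounds compare Eve with a fictitious adversary. This method is due to Gohari and Anantharam \cite{GA10}, and its form for the less noisy order \cite{KM77} appears in Gohari, G\"unl\"u and Kramer \cite{GGK20}. Pauwels, Gisin and Renner \cite{PGR26} recently used it to prove that {\em bound information} exists, that is, that the capacity can vanish while the intrinsic information \cite{MW99} is positive. Theorem~\ref{thm:zero} follows their strategy with a different source. It shows that the capacity can vanish with fuzzy min-entropy $n/3-O(1)$ when $\epsilon$ is constant, and Theorem~\ref{thm:positive} shows that $1/3$ cannot be improved. The last stage of our interactive protocol is the parity-check protocol \cite{GM94}, whose quadratic rate in the satellite model was established in \cite{JMR18}. To our knowledge, neither threshold has been identified before for interactive protocols.

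\smallskip\noindent
{\bf Organization.} Section~\ref{sec:pre} gives definitions and a hashing lemma. Section~\ref{sec:protocols} gives the two protocols. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:pre}
All random variables (RVs) are finite and logarithms are binary. We write $\Delta(\cdot\,;\cdot)$ for statistical distance, $\KL$ for relative entropy, $h_2$ for binary entropy, and $U_\ell$ for a uniform $\ell$-bit string. Also $a^+=\max(a,0)$, $\|V\|_n=(\E|V|^n)^{1/n}$ and $N=2^n$.

Following \cite{PJS23}, Bob's list with parameter $\nu$ is $\R(y)=\{x:P_{X|Y}(x|y)\ge2^{-\nu}\}$. For side information $W$ we set
\[
\Hm(X|W)=-\log\sum_w\max_x\Pr[W=w,\,X=x],\qquad
\Hf(X|W)=-\log\sum_w\max_x\Pr[W=w,\,x\in\R(Y)].
\]
The list is always computed from $P_{XY}$ and does not depend on $W$.

\begin{definition}[Source]
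Let $1\le k\le m\le n$ be integers and let $0<\epsilon\le1/4$. A distribution $P_{XYZ}$ with $X\in\{0,1\}^n$ is an $(n,m,k,\epsilon)$-source if, for some $\nu$,
\[
\Pr[X\notin\R(Y)]\le\epsilon,\qquad \Hm(X|Z)\ge m,\qquad \Hf(X|Z)\ge k .
\]
\end{definition}

These ranges of the parameters are assumed throughout. A sample may itself be an i.i.d.\ block, as in \cite{PJS23}. Each fixed $x$ lies in $\R(Y)$ with probability at most $2^{-k}$, and so
\begin{equation}\label{eq:size}
\E|\R(Y)|\le2^{n-k}.
\end{equation}

We need two standard moment bounds.

\begin{lemma}\label{lem:mom}
(i) If $\Sigma$ is a sum of independent RVs with values in $[0,a]$, then $\|\Sigma\|_n\le\E\Sigma+na$.

(ii) For at most $2^n$ nonnegative RVs $\Sigma_j$, we have $\|\max_j\Sigma_j\|_n\le2\max_j\|\Sigma_j\|_n$.
\end{lemma}
\begin{proof}
(i) Expand $\Sigma^j$ into monomials. The summands that occur in a given monomial add up to at most $ja$, and the other summands are independent of it. Hence $\E\Sigma^{j+1}\le(\E\Sigma+ja)\E\Sigma^j$, and we iterate. (ii) Use $\max_j\Sigma_j^n\le\sum_j\Sigma_j^n$.
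\end{proof}

The chain rule in \cite{PJS23} says that revealing $t$ bits leaves fuzzy min-entropy at least $k-t$. The next lemma shows that a random hash value leaves about $\min(k,m-t)$.

\begin{lemma}\label{lem:hash}
Take an $(n,m,k,\epsilon)$-source and a uniformly random function $h:\{0,1\}^n\to\{0,1\}^t$. Define, as a function of $h$,
\[
w_{z,c}=\max_{x'}\Pr[Z=z,\ h(X)=c,\ x'\in\R(Y)\mid h].
\]
Then $2^{-\Hf(X|Z,h,h(X))}\le\sum_{z,c}\|w_{z,c}\|_n\le2\,(2^{-k}+n2^{t-m})$.
\end{lemma}
\begin{proof}
The first expression equals $\sum_{z,c}\E w_{z,c}$, which gives the first inequality. Put $a_z=\max_xP_{XZ}(x,z)$ and $b_z=\max_{x'}\Pr[Z=z,x'\in\R(Y)]$, so that $\sum_za_z\le2^{-m}$ and $\sum_zb_z\le2^{-k}$. For fixed $x'$, the probability in $w_{z,c}$ is
\[
\sum_x\Pr[Z=z,\,X=x,\,x'\in\R(Y)]\ \one[h(x)=c].
\]
Its terms are independent and at most $a_z$, and its mean is at most $2^{-t}b_z$. Lemma~\ref{lem:mom} gives $\|w_{z,c}\|_n\le2(2^{-t}b_z+na_z)$. Now sum over $z$ and $c$.
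\end{proof}

\subsection{Secret key agreement}
\begin{definition}[SKA protocol]
Alice and Bob receive their parts of $r$ independent samples. They use private coins and exchange finitely many authenticated public messages, with transcript $C$. They output $\ell$-bit keys $K_A$ and $K_B$, where Bob may output $\perp$ instead. The protocol is an $(\epsilon_0,\sigma)$-SKA if
\[
\Pr[K_A\ne K_B]\le\epsilon_0\qquad\text{and}\qquad\Delta(K_A,C,Z^r;\,U_\ell,C,Z^r)\le\sigma .
\]
The capacity $\SK$ is the supremum of the rates $\ell/r$ that are achievable with $\epsilon_0,\sigma\to0$ as $r\to\infty$.
\end{definition}

\begin{definition}[Robust OW-SKA \cite{PJS23}]
A protocol is one-way if $C$ is a single message from Alice. It has robustness $\delta$ if an adversary who sees $Z^r$ and $C$ has probability at most $\delta$ of producing a message $C'\ne C$ on which Bob does not output $\perp$.
\end{definition}

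We use the bound $\SK\ge H(X|Z)-H(X|Y)$ \cite{Maurer93,AC93,MW00}. Let $q=\Pr[X\in\R(Y)]$. By \eqref{eq:size} and Jensen's inequality, $H(X|Y)\le1+q\log(2^{n-k}/q)+(1-q)n$. Every $(n,m,k,\epsilon)$-source therefore satisfies
\begin{equation}\label{eq:easy}
\SK\ge m+k-n-\epsilon k-2 .
\end{equation}
We also use the Generalized Leftover Hash Lemma \cite[Lemma 2.4]{DORS08}: if $f$ is drawn from a universal family with $j$ output bits and $\Hm(X|Z)\ge m$, then $\Delta(f(X),f,Z;\,U_j,f,Z)\le\frac12\,2^{(j-m)/2}$.

\section{Design and analysis of two protocols}\label{sec:protocols}

\subsection{A robust OW-SKA when $m+k>n$}

\begin{construction}\label{con:ow}
Let $\lambda\ge1$ be an integer such that $\ell=m+k-n-4\lambda\ge1$. Put $t=n-k+2\lambda$ and $L=2^{n-k+\lambda}$. Fix a public polynomial $F$ over $GF(2^n)$ of degree less than $2n$. Let $h(x)$ be the first $t$ bits of $F(x)$, and let $h'(x)$ be the next $\ell$ bits.

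Alice sends $c=h(x)$ and outputs $h'(x)$. If $|\R(y)|\le L$ and exactly one $\hat x\in\R(y)$ has $h(\hat x)=c$, then Bob outputs $h'(\hat x)$. Otherwise he outputs $\perp$.
\end{construction}

{\em Relation with \cite{PJS23}.} The use of the reconciliation hash as the tag is taken from \cite{PJS23}. We fix the hash function in advance, so there is no seed for Eve to modify. The robustness proof in \cite{PJS23} assumes that a forger has to guess a key of the MAC, and the analysis was later revised in \cite{PSJS24}. The proof below makes no assumption on the forger and allows $t>n/2$.

\begin{theorem}[Robust OW-SKA]\label{thm:robust}
Let $\delta=2n^22^{-\lambda}$. For every $(n,m,k,\epsilon)$-source there is a polynomial $F$ for which Construction~\ref{con:ow} is an $(\epsilon+\delta,\delta)$-SKA on one sample, with key length $m+k-n-4\lambda$ and robustness $\delta$.
\end{theorem}
\begin{proof}
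We choose $F$ uniformly, so that its values are $2n$-wise independent, and bound the mean of each error.

{\it Reliability.} Apart from the event $X\notin\R(Y)$, Bob fails only if $|\R(Y)|>L$, or if one of at most $L$ other candidates has hash value $h(X)$. By \eqref{eq:size} the mean probability of this is at most $2^{-\lambda}+L2^{-t}=2\cdot2^{-\lambda}$.

{\it Security.} We have $t+\ell=m-2\lambda$. By the Leftover Hash Lemma, $(C,K_A)$ is within $2^{-\lambda-1}$ of uniform given $(Z,F)$. By the triangle inequality, the mean secrecy error is at most $2^{-\lambda}$.

{\it Robustness.} For fixed $F$, a forger succeeds with probability at most $\sum_{z,c}\max_{c'\ne c}\Gamma_{z,c,c'}$, where
\[
\Gamma_{z,c,c'}=\sum_{x,x'}\Pr\big[Z=z,\,X=x,\,x'\in\R(Y),\,|\R(Y)|\le L\big]\ \one[h(x)=c]\ \one[h(x')=c'].
\]
Each monomial of $\Gamma_{z,c,c'}^n$ involves at most $2n$ values of $h$. We may therefore compute $\|\Gamma_{z,c,c'}\|_n$ with a uniformly random function $h$.

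Let $q_{z,c}=\Pr[Z=z,h(X)=c\mid h]$, and condition on the set $h^{-1}(c)$, which determines $q_{z,c}$ and $w_{z,c}$. Outside this set the indicators $\one[h(x')=c']$ are independent, with mean $1/(2^t-1)\le2^{1-t}$. Each has a coefficient at most $w_{z,c}$, and the coefficients add up to at most $Lq_{z,c}$. Lemma~\ref{lem:mom}(i) and Minkowski's inequality give
\[
\|\Gamma_{z,c,c'}\|_n\le2^{1-\lambda}\|q_{z,c}\|_n+n\|w_{z,c}\|_n .
\]
Lemma~\ref{lem:mom}(i) also gives $\|q_{z,c}\|_n\le2^{-t}P_Z(z)+n\max_xP_{XZ}(x,z)$. By Lemma~\ref{lem:mom}(ii) and Lemma~\ref{lem:hash}, the mean forging probability is at most
\[
4\cdot2^{-\lambda}(1+n2^{t-m})+4n\,(2^{-k}+n2^{t-m})\le(4+n+n^2)\,2^{-\lambda}.
\]
Here we used $t-m\le-2\lambda-1$ and $k\ge4\lambda+1$.

Since $n\ge5$, the three means add up to at most $(7+n+n^2)2^{-\lambda}\le\delta$. Hence some $F$ makes all three errors at most $\delta$.
\end{proof}

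\subsection{An interactive SKA when $m+2k>n$}

Give every string a public random sign. Alice takes the sign of $X$, and Bob takes the majority of the signs on his list. Their bits have correlation about $2^{-(n-k)/2}$. Eve's correlations with the two bits are about $2^{-m/2}$ and $2^{-k/2}$. After rescaling the bits, the next lemma gives a key when the first correlation exceeds the product of the other two by a constant factor. This is the condition $m+2k>n$.

\begin{lemma}\label{lem:ad}
Let $U,V\in\{\pm1\}$ and $W$ be RVs with $\rho=\E[UV]>0$. Suppose that $\E[UV|W]\ge-1/2$ always, and that $\E\big(\E[U+V|W]\big)^2\le\rho/32$. Then $S(U;V\|W)\ge\rho^2/128$.
\end{lemma}
\begin{proof}
Consider sources $(K,K',E)$ in which $K,K'$ are signs, and $K$ is uniform and independent of the event $K=K'$. Let $Q_\pm$ be the law of $E$ given $K=K'=\pm1$, and define
\[
\beta=\frac{\Pr[K\ne K']}{\Pr[K=K']},\qquad B=\sum_e\sqrt{Q_+(e)Q_-(e)} .
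\]

{\it Initial step.} Alice picks a uniform sign $K$ and announces $KU$. Bob sets $K'=KUV$, and Eve has $E=(W,KU)$. Then $\beta=(1-\rho)/(1+\rho)\le\exp(-2\rho)$. Write $\rho_w=\E[UV|W=w]$ and $d_w=\E[U+V|W=w]$. Since $\Pr[U=V=\pm1|W=w]=(1+\rho_w\pm d_w)/4$, we get
\[
B=\frac{\E\sqrt{(1+\rho_W)^2-d_W^2}}{1+\rho}\ \ge\ 1-\E\frac{d_W^2}{1+\rho_W}\ \ge\ 1-\frac{\rho}{16}.
\]

{\it Parity checks.} Given two samples, Alice announces $K_1K_2$, and Bob says whether it equals $K_1'K_2'$. If it does, they keep $K_1$ and $K_1'$. This happens when both samples agree or both disagree, and so with probability at least $1/2$. The kept pairs are independent samples of a source of the same kind, with
\[
Q^{\rm new}_{a}(e_1,e_2,b)=\tfrac12\,Q_a(e_1)\,Q_{ab}(e_2),\qquad a,b\in\{\pm1\}.
\]
Its parameters are $\beta^2$ and $B^2$, and the old capacity is at least a quarter of the new one.

{\it Extraction.} Apply the parity check $j$ times, where $2/\rho\le2^j<4/\rho$. The final source has $\beta\le\exp(-4)$ and $B\ge3/4$. So $H(K|K')\le h_2(\exp(-4))<0.14$. By $h_2(a)\ge2\min(a,1-a)$ and the Cauchy--Schwarz inequality,
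\[
H(K|E,\,K=K')\ge\sum_e\min\{Q_+(e),Q_-(e)\}\ge B^2/2\ge9/32 .
\]
Hence $H(K|E)\ge0.98\cdot9/32>0.27$, and the final source has capacity more than $1/8$. It follows that $S(U;V\|W)\ge4^{-j}/8\ge\rho^2/128$.
\end{proof}

\begin{theorem}[Positive capacity]\label{thm:positive}
Let $k\ge21$ and $m+2k\ge n+21$, and put $D=(n-m-k)^+$. Every $(n,m,k,\epsilon)$-source has
\[
\SK\ge2^{-2D-41}/n^2 .
\]
\end{theorem}
\begin{proof}
Put $v=2^{-D-21}$. The hypotheses give $2^{-m}\le2^{-k}\le v$. Let $t$ be the largest positive integer with $n2^{t-m}\le v$, and let $t=0$ if there is none. In both cases $u=2^{t-m}$ satisfies $v/(2n)<u\le v$. The parties process each sample as follows, with fresh randomness.

{\it Shortening the list.} Alice announces a uniformly random function $h$ with $t$ output bits, and the value $h(X)$. Let $W_0=(Z,h,h(X))$. Then
\begin{equation}\label{eq:after}
2^{-\Hm(X|W_0)}\le u,\qquad 2^{-\Hf(X|W_0)}\le4v .
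\end{equation}
The first bound holds because $h(X)$ has $2^t$ values. The second is Lemma~\ref{lem:hash} if $t\ge1$, and follows from $2^{-k}\le v$ if $t=0$.

Let $L=1+4\cdot2^D/u$, which is an odd integer. Bob forms the set $A=\{x\in\R(Y):h(x)=h(X)\}$, and replaces it by the empty set if it has more than $L$ elements. By \eqref{eq:size}, the expected number of elements other than $X$ before this replacement is at most $2^{n-k-t}\le2^D/u$. Markov's inequality gives $\Pr[X\in A]\ge1-\epsilon-1/4\ge1/2$.

{\it Forming the bits.} Alice announces a uniformly random function $\xi:\{0,1\}^n\to\{\pm1\}$. Eve's view is now $W=(W_0,\xi)$. Bob computes the majority $G$ of $L$ signs, namely $\xi(x)$ for $x\in A$ and $L-|A|$ private random signs. Using private coins, Alice draws a sign $U$ with mean $\xi(X)/2$, and Bob draws a sign $V$ with mean $bG$, where $b=\frac14\sqrt{u/v}\le\frac14$. In particular $\E[UV|W]\ge-1/2$.

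{\it Correlation of Alice and Bob.} The correlation of a majority of $L$ uniform signs with one of them is $2^{-(L-1)}\binom{L-1}{(L-1)/2}\ge(2(L-1))^{-1/2}$. If $X\notin A$, then $\xi(X)$ is independent of $G$. Therefore
\[
\rho=\E[UV]\ \ge\ \frac b2\cdot\frac12\cdot\sqrt{\frac{u}{8\cdot2^D}}\ =\ 32u .
\]

{\it Correlations of Eve.} Averaging over $\xi$ and using \eqref{eq:after},
\[
\E\big(\E[U|W]\big)^2=\tfrac14\,\E\sum_x\Pr[X=x|W_0]^2\le u/4 .
\]
Let $(A',G')$ be a conditionally independent copy of $(A,G)$ given $W$. The pair $(A,A')$ is independent of $\xi$. Given this pair, $G$ and $G'$ are majorities of $L$ uniform signs, of which $i=|A\cap A'|$ are shared. Their correlation is the total squared Fourier weight of majority on the subsets of a fixed set of $i$ inputs. By symmetry we may take that set at random. A nonempty set lies in it with probability at most $i/L$, and the empty set has weight zero. So the correlation is at most $i/L$. Since $\sum_x\Pr[x\in A|W_0]\le L$ and $A\subseteq\R(Y)$,
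\[
\E\big(\E[V|W]\big)^2=b^2\,\E[GG']\le\frac{b^2}{L}\,\E\sum_x\Pr[x\in A|W_0]^2\le b^2\,\E\max_x\Pr[x\in\R(Y)|W_0]\le4b^2v=\frac u4 .
\]
Thus $\E(\E[U+V|W])^2\le u\le\rho/32$. Lemma~\ref{lem:ad} gives $\SK\ge S(U;V\|W)\ge8u^2\ge2v^2/n^2$, as claimed.
\end{proof}

\section{Optimality of the two thresholds}\label{sec:upper}

\subsection{Comparing adversaries}
Let $Z$ and $J$ be the outputs of two channels with the same input $V$. We say that $Z$ {\em dominates $J$ with slack $\tau$} if
\[
I(U;J)\le I(U;Z)+\tau
\]
for every joint law of $(U,V)$, where the channels act on $V$ with fresh randomness. Slack zero is the less noisy order \cite{KM77}. The next lemma is a case of the bound in \cite{GA10}; see also \cite{GGK20}. We include its short proof.

\begin{lemma}\label{lem:compare}
(i) If $Z_i$ dominates $J_i$ with slack $\tau_i$ on input $V_i$, and the channels for different $i$ act independently, then $(Z_i)_i$ dominates $(J_i)_i$ with slack $\sum_i\tau_i$.

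(ii) Suppose that $X$ and $Y$ are independent given $J$, and that $Z$ dominates $J$ with slack $\tau$ on input $(X,Y)$. Then every $(\epsilon_0,\sigma)$-SKA on $r$ samples of $P_{XYZ}$ has $(1-\epsilon_0-\sigma)\ell\le r\tau+2$. In particular $\SK\le\tau$.
\end{lemma}
\begin{proof}
(i) Replace $J_i$ by $Z_i$, one index at a time. If $W$ denotes the other outputs, the mutual information with $U$ drops by $I(U;J_i|W)-I(U;Z_i|W)$. Conditioning on a value of $W$ changes only the law of $(U,V_i)$, so the drop is at most $\tau_i$.

(ii) Given $J^r$, the inputs and coins of Alice are independent of those of Bob. The probability of a transcript is a product of a factor for each party, so they stay independent given $(J^r,C)$. By Fano's inequality,
\[
H(K_A|C,J^r)=H(K_A|C,J^r,K_B)\le\epsilon_0\ell+1 .
\]
Applying (i) with $U=K_A$, conditionally on each value of $C$, gives $H(K_A|C,Z^r)\le H(K_A|C,J^r)+r\tau$. Finally, $K_A$ can be coupled with a uniform string that is independent of $(C,Z^r)$, so that they differ with probability at most $\sigma$. Fano's inequality then gives $H(K_A|C,Z^r)\ge(1-\sigma)\ell-1$.
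\end{proof}

We give two sufficient conditions for domination. The first follows from van Dijk's concavity criterion \cite{vD97}. The function $\phi$ in it may be negative, so Eve need not be able to simulate $J$.

\begin{lemma}\label{lem:signed}
Let $J\in\{0,1\}$, and write $f(v)=\Pr[J=1|V=v]$. Suppose that a real function $\phi$ satisfies $\E[\phi(Z)|V=v]=f(v)$ and $\E[\phi(Z)^2|V=v]\le f(v)$ for all $v$. Then $Z$ dominates $J$ with slack zero.
\end{lemma}
\begin{proof}
By Jensen's inequality it suffices to show that $H(Z)-H(J)$ is concave in the law $\pi$ of $V$. We may assume that $f$ is not constant and, by continuity, that $\pi$ has full support. Let $\bar f=\E_\pi f$. Move $\pi$ along a line, and let $d(z)$ and $d_J$ be the derivatives of $P_Z(z)$ and $\bar f$. Then $d_J=\sum_zd(z)(\phi(z)-\bar f)$, and the variance of $\phi(Z)$ is at most $\bar f(1-\bar f)$. By the Cauchy--Schwarz inequality,
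\[
\frac{d_J^2}{\bar f(1-\bar f)}-\sum_z\frac{d(z)^2}{P_Z(z)}\le0 .
\]
Up to the factor $\log e$, the left side is the second derivative of $H(Z)-H(J)$.
\end{proof}

The second condition compares a string hidden among decoys with a sparse sample of its coordinates. The slack does not depend on the length of the string.

\begin{lemma}\label{lem:decoy}
Let $P_0$ be a product distribution on $\{0,1\}^N$ with full support, and let $0<\theta\le1/2$. On input $Y$, let $T=(T_1,\dots,T_M)$ contain $Y$ in a uniformly random position, and independent samples of $P_0$ elsewhere. Let $E$ reveal each coordinate of $Y$ independently with probability $\theta$, and erase the others. Then $T$ dominates $E$ with slack $3\theta\log(2M/\theta)$.
\end{lemma}
\begin{proof}
Fix a law of $(U,Y)$, with $Y\sim\pi$. Let $\mathcal G=\{y:\pi(y)>(M/\theta)P_0(y)\}$, so that $P_0(\mathcal G)\le\theta/M$. Put $W=Y$ if $Y\in\mathcal G$, and $W=\perp$ otherwise. Let $q=\Pr[W=\perp]$, and let primes denote conditioning on $W=\perp$. Any other value of $W$ fixes $Y$, so the chain rule gives
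\begin{equation}\label{eq:split}
I(U;E)-I(U;T)\le H(W|T)+q\,\big(I'(U;E)-I'(U;T)\big).
\end{equation}

Guess $W$ as the first entry of $T$ that lies in $\mathcal G$, or as $\perp$ if there is none. The guess is right unless a decoy lies in $\mathcal G$, which has probability at most $\theta$. Given $T$, there are at most $M+1$ possible values of $W$. By Fano's inequality, $H(W|T)\le h_2(\theta)+\theta\log M\le\theta\log(eM/\theta)$.

For the second term assume $q>0$. For a law $P$ on $\{0,1\}^N$, let $P^E$ be the resulting law of $E$. Then $\KL(P^E\|P_0^E)\le\theta\,\KL(P\|P_0)$. To see this, expand both sides by the chain rule. Each coordinate is revealed with probability $\theta$ and, since $P_0$ is a product, conditioning on fewer earlier coordinates can only lower its term, by convexity. As $\pi'\le MP_0/(\theta q)$, we obtain
\[
I'(U;E)\le\E'_U\,\KL(P'_{E|U}\|P_0^E)\le\theta\big(I'(U;Y)+\KL(\pi'\|P_0)\big)\le\theta I'(U;Y)+\theta\log\frac{M}{\theta q}.
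\]
Also $I'(U;Y)\le I'(U;T)+\log M$, because $Y$ is an entry of $T$. So the second term of \eqref{eq:split} is at most $q\theta\log(M^2/(\theta q))\le\theta\log(2M^2/\theta)$. The two terms add up to at most $\theta\log(2eM^3/\theta^2)\le3\theta\log(2M/\theta)$.
\end{proof}

\subsection{A planted source}
Both upper bounds use the same $P_{XY}$. Bob holds a random subset of $\{0,1\}^n$, in which Alice's string is planted with high probability.

\begin{construction}\label{con:source}
Let $m\le n-2$ and $\epsilon\ge2^{6-n}$. Put
\[
p=2^{-k-2},\qquad\eta=\epsilon/2,\qquad\gamma=2^{m+2-n},\qquad\Lambda=\frac{(1-\eta)(1-p)}{\eta p},
\]
so that $4\le\Lambda\le1/(\eta p)$. Alice's sample $X$ is uniform on $\{0,1\}^n$. Bob's sample is a string $Y=(Y_i)_{i\in\{0,1\}^n}$ of $N$ bits, which are independent given $X$. The bit $Y_X$ is $1$ with probability $1-\eta$, and each other bit is $1$ with probability $p$.

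Eve's sample will include a set $\cL$ that contains $X$, and contains each other string independently with probability $\gamma$.
\end{construction}

Let $P_0$ be the law of $N$ independent bits of mean $p$. Then
\begin{equation}\label{eq:joint}
P_{XY}(x,y)=\frac{P_0(y)\,\omega(y_x)}{N},\qquad\text{where }\ \omega(b)=\frac{\eta}{1-p}\,\Lambda^{b}\le\frac1p .
\end{equation}
For $0<s\le1/\Lambda$, define the fictitious adversary $J^{(s)}\in\{0,1\}^N$ as follows. Its bits are independent given $(X,Y)$. Bit $X$ is $1$, and bit $i\ne X$ is $1$ with probability $s\Lambda^{Y_i}$.

\begin{lemma}\label{lem:source}
(i) $X$ and $Y$ are independent given $J^{(s)}$.

(ii) $P_{XYZ}$ is an $(n,m,k,\epsilon)$-source whenever $Z$ satisfies
\begin{equation}\label{eq:need}
\Hm(X|Z)\ge m\qquad\text{and}\qquad\E\max_i\Pr[Y_i=1|Z]\le2^{-k}.
\end{equation}
\end{lemma}
\begin{proof}
(i) Let $\psi(\cdot|b)$ be the law of a bit of mean $s\Lambda^b$. The probability of $J^{(s)}=j$ given $(x,y)$ is $\one[j_x=1]\prod_i\psi(j_i|y_i)/(s\Lambda^{y_x})$. When we multiply by \eqref{eq:joint}, the factor $\Lambda^{y_x}$ cancels. What remains is a function of $(x,j)$ times a function of $(y,j)$.

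(ii) With $|y|$ the Hamming weight, \eqref{eq:joint} gives
\begin{equation}\label{eq:post}
P_{X|Y}(x|y)=\frac{\Lambda^{y_x}}{N+(\Lambda-1)|y|}.
\end{equation}
Take $\nu=n-1$. Then $\R(y)\subseteq\{x:y_x=1\}$, so \eqref{eq:need} gives $\Hf(X|Z)\ge k$. Since $\Lambda\ge4$, the inclusion is an equality when $|y|\le N/4$. Since $p\le1/8$, Chebyshev's inequality gives $\Pr[|Y|>N/4]\le(N/8)/(N/16)^2=32/N\le\epsilon/2$. Hence $\Pr[X\notin\R(Y)]\le\eta+\epsilon/2=\epsilon$.
\end{proof}

\subsection{The threshold $m+2k=n$}

\begin{theorem}[Zero capacity]\label{thm:zero}
If $m+2k\le n-2\log(1/\epsilon)-10$, then there is an $(n,m,k,\epsilon)$-source with $\SK=0$.
\end{theorem}
\begin{proof}
The hypothesis implies the conditions of Construction~\ref{con:source}, and also
\begin{equation}\label{eq:gamma}
\gamma\le(\eta p)^2/4\le1/(4\Lambda^2).
\end{equation}
Eve receives $Z\in\{*,+,-\}^N$. If $i\in\cL$, then $Z_i=*$. Otherwise $Z_i=+$ when $Y_i=1$, and $Z_i$ is an independent uniform sign when $Y_i=0$.

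{\it Entropies.} Given $X=x$, we have $Z_x=*$, and the other symbols are i.i.d.\ with a law that does not depend on $x$. So $X$ is uniform on $\cL$ given $Z$. As $|\cL|-1$ is binomial with parameters $N-1$ and $\gamma$,
\[
2^{-\Hm(X|Z)}=\E\frac1{|\cL|}=\frac{1-(1-\gamma)^N}{N\gamma}\le2^{-m-2}.
\]
Given $Z$ and $X\ne i$, the probability of $Y_i=1$ is $p$, $2p/(1+p)$ or $0$, according as $Z_i$ is $*$, $+$ or $-$. Hence $\E\max_i\Pr[Y_i=1|Z]\le2^{-m-2}+2p\le2^{-k}$, and \eqref{eq:need} holds.

{\it Domination.} Let $s=1/(2\Lambda^2)$ and $J=J^{(s)}$. Both $Z$ and $J$ arise from independent channels applied to the inputs $V_i=(\one[X=i],Y_i)$. Define
\[
\alpha_0=\frac{s-\gamma}{1-\gamma},\qquad\alpha_1=\frac{s\Lambda-\gamma}{1-\gamma},\qquad
\phi(*)=1,\quad\phi(+)=\alpha_1,\quad\phi(-)=2\alpha_0-\alpha_1 .
\]
By \eqref{eq:gamma}, $1/(4\Lambda^2)\le\alpha_0\le\alpha_1\le1/(2\Lambda)$. So $\phi(\pm)^2\le\alpha_1^2\le\alpha_0$.

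If $X=i$, then $\phi(Z_i)=1=J_i$. If $X\ne i$ and $Y_i=b$, then
\[
\E[\phi(Z_i)|V_i]=\gamma+(1-\gamma)\alpha_b=s\Lambda^b,\qquad
\E[\phi(Z_i)^2|V_i]\le\gamma+(1-\gamma)\alpha_0=s\le s\Lambda^b .
\]
By Lemma~\ref{lem:signed}, $Z_i$ dominates $J_i$ with slack zero. Lemmas~\ref{lem:compare} and~\ref{lem:source} complete the proof.
\end{proof}

\subsection{The threshold $m+k=n$}

\begin{theorem}[Upper bound on the key length]\label{thm:upper}
Let $\epsilon\ge2^{6-n}$, and put
\[
\tau=\min\Big\{(m+k-n)^++\log\frac n\epsilon+27,\ \ \frac n\epsilon\,2^{\,m+k-n+10}\Big\}.
\]
There is an $(n,m,k,\epsilon)$-source for which every $(\epsilon_0,\sigma)$-SKA on $r\ge1$ samples has $(1-\epsilon_0-\sigma)\ell\le r\tau+2$. In particular $\SK\le\tau$.
\end{theorem}
\begin{proof}
If $m\ge n-1$, let $X$ be uniform, let $Y$ be its first $k$ bits, and let $Z$ be constant. Lemma~\ref{lem:compare} applies with $J=Y$ and slack $k\le\tau$.

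Otherwise use Construction~\ref{con:source}. Eve receives $Z=(\cL,T)$, where $T$ hides $Y$ among samples of $P_0$ as in Lemma~\ref{lem:decoy}, with $M=N/p^4$.

{\it Entropies.} Let $Q$ be the law of $(\cL,T)$ under which each string is in $\cL$ with probability $\gamma$ and each $T_j$ has law $P_0$, all independently. Write $T_j(x)$ for bit $x$ of $T_j$. By \eqref{eq:joint}, the probability that $X=x$, that $Y$ is placed in position $j$, and that Eve sees $(\cL,T)$ is
\begin{equation}\label{eq:density}
Q(\cL,T)\ \frac{\one[x\in\cL]}{N\gamma}\ \frac{\omega(T_j(x))}{M}.
\end{equation}
We use the following bound. Take $N$ averages, each of $M$ independent terms in $[0,a/p]$. Their expected maximum exceeds their largest mean by at most the square root of the sum of their variances, and hence by at most $(a/p)\sqrt{N/M}=ap$.

Under $Q$, the RV $\omega(T_j(x))$ has mean $1$. Summing \eqref{eq:density} over $j$ and using the bound with $a=1$,
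\[
2^{-\Hm(X|Z)}\le\frac1{N\gamma}\,\E_Q\max_x\frac1M\sum_j\omega(T_j(x))\le\frac{1+p}{N\gamma}\le2^{-m-1}.
\]
Similarly,
\[
\sum_z\max_i\Pr[Z=z,\,Y_i=1,\,X\ne i]=\E_Q\max_i\frac1M\sum_j\frac{T_j(i)}{N\gamma}\sum_{x\in\cL\setminus\{i\}}\omega(T_j(x)).
\]
Condition on $\cL$, and put $a=|\cL|/(N\gamma)$. The terms indexed by $j$ are independent, lie in $[0,a/p]$, and have mean at most $ap$. Since $\E_Qa=1$, the right side is at most $2p$. Adding the case $X=i$ gives $\E\max_i\Pr[Y_i=1|Z]\le2p+2^{-m-1}\le2^{-k}$. So \eqref{eq:need} holds.

{\it Domination.} Put
\[
d=m+k-n+5+\log(1/\epsilon),\qquad g=\lceil d+\log n\rceil^+,\qquad\theta=2^{d-g},\qquad s=\gamma2^{-g}.
\]
Then $2^{-n}\le\theta\le1/n$. Also $\Lambda\gamma\le\gamma/(\eta p)=2^d$, so that $s\Lambda\le\theta$.

Let $\cL'$ be defined like $\cL$, with $s$ in place of $\gamma$. On input $X$, the set $\cL$ dominates $\cL'$ with slack $g$. Indeed, colour all strings independently and uniformly with $2^g$ colours. The members of $\cL$ that have the colour of $X$ form a copy of $\cL'$. The colouring is independent of $(U,X,\cL)$, and the colour of $X$ has $g$ bits. So $I(U;\cL')\le I(U;\cL)+g$.

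Let $E$ be as in Lemma~\ref{lem:decoy}. By that lemma and Lemma~\ref{lem:compare}(i), $Z$ dominates $(\cL',E)$ with slack $g+3\theta\log(2M/\theta)$.

From $(\cL',E)$ one can generate $J^{(s)}$. Set bit $i$ to $1$ if $i\in\cL'$. If $i\notin\cL'$ and $E$ reveals that $Y_i=1$, set it to $1$ with probability
\[
\frac{(\Lambda-1)s}{(1-s)\theta}\le\frac{s\Lambda}{\theta}\le1 .
\]
In all other cases set it to $0$. By data processing, $Z$ dominates $J^{(s)}$ with the same slack.

{\it Parameters.} We have $\log M=n+4k+8\le5n$, so the slack is at most $g+21n\theta$. The bounds $g\le(m+k-n)^++\log(n/\epsilon)+6$ and $n\theta\le1$ give the first expression in $\tau$. If $g\ge1$, then $g\le2^{g-1}\le n2^d$. So the slack is also at most $22n2^d$, which is below the second expression. Lemmas~\ref{lem:compare} and~\ref{lem:source} complete the proof.
\end{proof}

\subsection{Long blocks from a fixed source}
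In \cite{PJS23} the source is fixed and the entropies are those of a long i.i.d.\ block. The upper bounds carry over to this form, with a large but fixed alphabet for each party.

\begin{corollary}\label{cor:iid}
Let $0<\kappa\le\mu<1$ and $\zeta>0$. There are an integer $n$ and a finite source with $X\in\{0,1\}^n$ that has the following properties.

(i) Blocks of $r$ samples satisfy $\Hm(X^r|Z^r)\ge\mu rn$ and $\Hf(X^r|Z^r)\ge\kappa rn$, for a choice of $\nu=\nu(r)$ with $\Pr[X^r\notin\R(Y^r)]\to0$ as $r\to\infty$.

(ii) $\SK\le\big((\mu+\kappa-1)^++\zeta\big)n$. If $\mu+2\kappa<1$, then $\SK=0$.
\end{corollary}
\begin{proof}
Take $\zeta'>0$ small and then $n$ large. Put $m=\lfloor(\mu+\zeta')n\rfloor$, $k=\lfloor(\kappa+\zeta')n\rfloor$ and $\epsilon=1/n$. Use the source of Theorem~\ref{thm:zero} if $\mu+2\kappa<1$, and that of Theorem~\ref{thm:upper} otherwise. This gives (ii). The first bound in (i) holds because $\Hm$ is additive over independent samples.

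By \eqref{eq:post}, $-\log P_{X|Y}(x|y)=\log(N+(\Lambda-1)|y|)-y_x\log\Lambda$. The first term is always at least $n$. Since $\E|Y|\le2pN$, its mean is at most $n+\log(3/\eta)$. Take
\[
\nu=r\big(n+\log(4/\eta)-(1-\eta)\log\Lambda\big).
\]
By the law of large numbers, the probability of a miss tends to zero.

Every member of the list has $y_x=1$ in at least $(1-\chi)r$ of the samples, where $\chi=\eta+\log(4/\eta)/\log\Lambda=O(\log n/n)$. Take a union bound over the at most $2^r$ possible sets of such samples, and apply \eqref{eq:need} to each sample in the set. This gives $\Hf(X^r|Z^r)\ge r\big((1-\chi)k-1\big)$, which is at least $\kappa rn$ for large $n$.
\end{proof}

\subsection{Comparison with known bound information}
The intrinsic information $I(X;Y{\downarrow}Z)$ is the infimum of $I(X;Y|\bar Z)$ over all $\bar Z$ that Eve can generate from $Z$ \cite{MW99}. For an $(n,m,k,\epsilon)$-source, the event $X\in\R(Y)$ has probability at least $1-\epsilon$. Under $P_{\bar Z}P_{X|\bar Z}P_{Y|\bar Z}$ it has probability at most $2^{-k}$. Data processing for relative entropy gives $I(X;Y{\downarrow}Z)\ge(1-\epsilon)k-1$. Theorem~\ref{thm:zero} with $m=k$ and $\epsilon=1/n$ therefore yields sources with
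\[
\SK=0\qquad\text{and}\qquad I(X;Y{\downarrow}Z)\ge n/3-O(\log n).
\]
In the main example of \cite{PGR26}, $X$ is one bit and $I(X;Y{\downarrow}Z)\le I(X;Y)=1-h_2(4/9)<0.01$. The same bound per bit of $X$ holds for independent copies of that example.

\section{Concluding remarks}\label{sec:conc}
In the worst case over sources, and up to the additive terms stated above, min-entropy $m$ and fuzzy min-entropy $k$ guarantee $(m+k-n)^+$ key bits, and they guarantee a positive key rate exactly when $m+2k>n$. The key length of \cite{PJS23} is thus a limit of these entropy measures, which interaction does not remove.

Three questions remain open. Between the thresholds we have not determined whether the worst-case capacity behaves like $2^{-D}$, like $2^{-2D}$, or in between. We do not know whether Theorems~\ref{thm:zero} and~\ref{thm:upper} keep their additive precision when $Y$ and $Z$ have polynomial length, since Corollary~\ref{cor:iid} preserves only the rates. Finally, both protocols require Bob to search his list, and we do not know for which sources they can be made efficient.

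\end{document}
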